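\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Uniqueness of Controllability Scores at All Terminal Times for Generic and Cooperative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS) of a linear network with $n\geq 2$ nodes minimize convex programs that depend on a terminal time $T$. They are known to be unique for almost all $T$, and more precisely outside a set of resonant times determined by the spectrum. We study uniqueness for all $T$ simultaneously. For every system matrix, we prove that both scores are unique for all $T>0$ after any positive diagonal similarity whose parameters avoid finitely many explicit hyperplanes. None of these hyperplanes can be omitted, and we determine exactly the times at which uniqueness fails for some such rescaling. On every directed graph, and without rescaling, both scores are unique for all $T>0$ when the edge weights avoid a proper algebraic set. The matrices that lose uniqueness at some $T$ form a set of Hausdorff dimension exactly $n^2-n$, whereas the spectral test leaves a hypersurface undecided. Finally, uniqueness holds for all $T>0$ in every cooperative or competitive network, stable or not. Up to sign changes of the states, these are the only closed orthants of off-diagonal weights with this property.
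\end{abstract}

\begin{IEEEkeywords}
Centrality, controllability scores, generic properties, linear network systems, positive systems
\end{IEEEkeywords}

\section{Introduction}

A centrality measure defined by an optimization problem gives an unambiguous ranking only if one can rely on its minimizer being unique. Sato and Terasaki \cite{ST} proposed two such measures, the Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS), for the network
\begin{equation}
\dot x(t)=Ax(t),\qquad A=(a_{ij})\in\R^{n\times n}. \label{system}
\end{equation}
Each score distributes a unit input budget among the nodes so as to optimize the controllability Gramian on an interval $[0,T]$. They proved uniqueness for stable systems and for some unstable ones. They also observed that it fails for a planar rotation when $T$ is a half period.

Sato and Kawamura \cite[Theorem 1]{SK} then proved that, for every $A$, both scores are unique for almost all $T$. Umezu and Sato \cite[Appendix F]{US} confined the exceptions to resonant times computed from sums of two eigenvalues of $A$, and obtained uniqueness at all times for directed Laplacian dynamics. For a given $T$, Sato \cite{S26} showed that affine independence of the single-node Gramians is sufficient. These are the closest results to ours.

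All of these conditions are sufficient conditions that work through strict convexity. The spectral test is inconclusive at some times for every network with an undamped oscillation, and also for some nonnegative matrices, such as the adjacency matrix of the directed four-cycle. It is therefore natural to ask how many of the resonances actually destroy uniqueness.

We show that very few do. The following statements hold for both scores.
\begin{itemize}
\item For every $A$, the scores of $C^{1/2}AC^{-1/2}$, where $C=\diag(c)\succ O$, are unique for \emph{all} $T>0$ unless $c$ lies on one of finitely many explicit hyperplanes. This includes cases in which strict convexity fails for every $c$. Each hyperplane is needed. We also determine the times at which uniqueness fails for some $c$ (Theorem~\ref{thm:main}).

\item On every directed graph, the scores are unique for all $T>0$ if the edge weights avoid the zeros of one nonzero polynomial (Theorem~\ref{thm:graph}).

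\item For $n\geq2$, the matrices for which uniqueness fails at some time form a set of Hausdorff codimension exactly $n$ (Theorem~\ref{thm:dim}). The spectral test gives codimension one.

\item If each strongly connected component is cooperative or competitive up to sign changes of the states, then the scores are unique for all $T>0$. The converse holds for closed orthants of off-diagonal weights (Theorem~\ref{thm:sign}).
\end{itemize}

Section~\ref{sec:pre} recalls the scores and the earlier criteria. Section~\ref{sec:ana} proves the four theorems, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} lists what remains open.

{\it Notation:}
We assume $n\geq2$ and write $\N=\{1,2,\ldots\}$ and $\ii=\sqrt{-1}$. The standard basis vectors are $e_1,\ldots,e_n$, their sum is $\one$, and $O$ is the zero matrix. The support of a vector is $\supp x:=\{i\mid x_i\neq0\}$. Inequalities between vectors are entrywise, $X\succ O$ means positive definiteness, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. For a subset of a Euclidean space, $\dim$ is the Hausdorff dimension, with $\dim\emptyset=-\infty$.

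\section{Preliminaries}\label{sec:pre}

\subsection{VCS and AECS}

For $p\in\R^n$ and $T>0$, let
\begin{equation*}
W_A(p,T):=\int_0^T\e^{At}\diag(p)\,\e^{A^\top t}\,\dd t=\sum_{i=1}^np_iW_i,
\end{equation*}
where $W_i:=W_A(e_i,T)$. We write $W(p)$ when $A$ and $T$ are fixed. Each $W_i$ is nonzero and positive semidefinite, and $W(\one)\succ O$. For $p\geq0$, $W(p)$ is the controllability Gramian of \eqref{system} with the input matrix $\diag(p)^{1/2}$.

The finite-time controllability scoring problem (FTCSP) is
\begin{equation}
\begin{aligned}
&\text{minimize}&&h_T(p)\\
&\text{subject to}&&p\geq0,\quad\one^\top p=1,\quad W_A(p,T)\succ O,
\end{aligned}\label{prob}
\end{equation}
where $h\in\{f,g\}$ and
\begin{align*}
f_T(p)&:=-\log\det W_A(p,T),\\
g_T(p)&:=\tr\bigl(W_A(p,T)^{-1}\bigr).
\end{align*}
This problem is convex and has a minimizer for every $A$ and $T>0$ \cite{SK}, \cite[Theorem 4]{S26}. A minimizer is a VCS if $h=f$ and an AECS if $h=g$. Our object of study is
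\begin{equation*}
\mc T_h(A):=\{T>0\mid\eqref{prob}\text{ has more than one minimizer}\}.
\end{equation*}

\subsection{Existing results}

The main theorem of \cite{SK} reads as follows.

\begin{proposition}\label{prop:SK}
For every $A$ and $h\in\{f,g\}$, the set $\mc T_h(A)$ has Lebesgue measure zero.
\end{proposition}

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A$. The resonant frequencies and the resonant times are
\begin{align*}
\Omega(A)&:=\{\omega>0\mid\ii\omega=\lambda_j+\lambda_k\text{ for some }j,k\},\\
\mc R(A)&:=\bigcup_{\omega\in\Omega(A)}\frac{2\pi}{\omega}\N,
\end{align*}
where $j=k$ is allowed. In this notation, the spectral test of \cite[Appendix F, Theorem 7]{US} gives the following.

\begin{proposition}\label{prop:US}
For every $A$ and $h\in\{f,g\}$, we have $\mc T_h(A)\subset\mc R(A)$.
\end{proposition}

The linear relations among $W_1,\ldots,W_n$ form the space
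\begin{equation*}
N(A,T):=\{x\in\R^n\mid W_A(x,T)=O\}.
\end{equation*}
The next statement is \cite[Theorem 5]{S26}, specialized to \eqref{prob}.

\begin{proposition}\label{prop:S}
If no nonzero $x\in N(A,T)$ satisfies $\one^\top x=0$, then $T\notin\mc T_f(A)\cup\mc T_g(A)$.
\end{proposition}

\subsection{Limitations of existing results and objectives}\label{sec:lim}

Propositions \ref{prop:SK}--\ref{prop:S} leave four questions unanswered.
\begin{enumerate}[(i)]
\item Which resonant times can destroy uniqueness, and what happens when strict convexity is lost?
\item Can a network topology force nonuniqueness at some time for an open set of weights?
\item How large is the set of matrices with $\mc T_h(A)\neq\emptyset$?
\item Which signs of the interactions guarantee uniqueness for all weights and all times?
\end{enumerate}

\section{Analyses}\label{sec:ana}

The four subsections below take up questions (i)--(iv) in order.

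\subsection{Uniqueness of VCS and AECS for all terminal times}

For $c\in\R^n_{>0}$, put
\begin{equation*}
C:=\diag(c),\qquad A_c:=C^{1/2}AC^{-1/2}.
\end{equation*}
The matrix $A_c$ describes \eqref{system} in different units. It has the same graph, signs, and eigenvalues as $A=A_\one$.

Let $\mc L_A(X):=AX+XA^\top$. For a finite set $\Theta\subset(0,\infty)$, define
\begin{equation*}
K(A,\Theta):=\Bigl\{x\in\R^n\Bigm|\prod_{\theta\in\Theta}(\mc L_A^2+\theta^2)\diag(x)=O\Bigr\},
\end{equation*}
so that $K(A,\emptyset)=\{0\}$. Put
\begin{align*}
\Omega_T&:=\{\omega\in\Omega(A)\mid\omega T\in2\pi\N\},\\
\mc E(A)&:=\{T>0\mid K(A,\Omega_T)\neq\{0\}\}.
\end{align*}

A \emph{circuit} of a subspace of $\R^n$ is a nonzero vector of the subspace whose support is minimal under inclusion. Two circuits with the same support are proportional, so a subspace has finitely many circuits up to scaling. Let $\mc H(A)$ be the union of the hyperplanes $\{c\mid c^\top z=0\}$, where $z$ ranges over the circuits of the spaces $K(A,\Omega_T)$, $T>0$. Since $\Omega(A)$ has finitely many subsets, this is a \emph{finite}, possibly empty, union.

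\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ and $h\in\{f,g\}$.
\begin{enumerate}[(a)]
\item If $c\in\R^n_{>0}\setminus\mc H(A)$, then FTCSP \eqref{prob} for $A_c$ has a unique minimizer for every $T>0$.
\item Let $T>0$ and let $z$ be a circuit of $K(A,\Omega_T)$. Then $T\in\mc T_h(A_c)$ for all $c$ in a nonempty relatively open subset of $\{c\in\R^n_{>0}\mid c^\top z=0\}$.
\item We have
\begin{equation*}
\bigcup_{c\in\R^n_{>0}}\mc T_h(A_c)=\mc E(A),
\end{equation*}
and this set is a finite, possibly empty, union of progressions $\tau\N$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first refines the eigenvalue computation of \cite{US} to a description of the kernel. The same mechanism underlies pathological sampling periods \cite{KHN}.

\begin{lemma}\label{lem:kernel}
The space $K(A,\Theta)$ increases with $\Theta$ and equals $K(A,\Theta\cap\Omega(A))$. Moreover, $N(A,T)=K(A,\Omega_T)$, and every $x\in N(A,T)$ satisfies
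\begin{equation}
\e^{AT}\diag(x)\,\e^{A^\top T}=\diag(x).\label{stein}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The eigenvalues of $\mc L_A$ are the sums $\lambda_j+\lambda_k$, and they are closed under conjugation. Hence $\mc L_A^2+\theta^2$ is invertible for positive $\theta\notin\Omega(A)$. Since the factors commute, the first sentence follows.

We have $W_A(x,T)=\phi_T(\mc L_A)\diag(x)$, where
\begin{equation*}
\phi_T(s):=\int_0^T\e^{st}\,\dd t=\frac{\e^{sT}-1}{s}.
\end{equation*}
The zeros of this entire function are the numbers $2\pi\ii k/T$ with $k\in\mathbb Z\setminus\{0\}$, and they are simple. Thus
\begin{equation*}
\phi_T(s)=\psi(s)\prod_{\omega\in\Omega_T}(s^2+\omega^2),
\end{equation*}
where $\psi$ is entire and has no zero on the spectrum of $\mc L_A$. The operator $\psi(\mc L_A)$ is invertible, so $N(A,T)=K(A,\Omega_T)$. Applying $\mc L_A$ to $W_A(x,T)=O$ gives \eqref{stein}.
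\end{IEEEproof}

Next, fix $A$ and $T$. Since
\begin{equation*}
W_{A_c}(p,T)=C^{1/2}W(C^{-1}p)\,C^{1/2},
\end{equation*}
the substitution $q=C^{-1}p$ turns FTCSP \eqref{prob} for $A_c$, up to an additive constant, into
\begin{equation}
\begin{aligned}
&\text{minimize}&&F_c(q)\\
&\text{subject to}&&q\geq0,\quad c^\top q=1,\quad W(q)\succ O.
\end{aligned}\label{probc}
\end{equation}
Here $F_c(q)=-\log\det W(q)$ if $h=f$, and $F_c(q)=\tr(C^{-1}W(q)^{-1})$ if $h=g$. Writing $W=W(q)$, the vector $\gamma(q,c):=-\nabla F_c(q)$ has the entries
\begin{equation*}
\gamma_i=\begin{cases}
\tr(W^{-1}W_i),&h=f,\\
\tr(C^{-1}W^{-1}W_iW^{-1}),&h=g.
\end{cases}
\end{equation*}
These entries are positive and are homogeneous in $q$, of degree $-1$ and $-2$, respectively. By linearity,
\begin{equation}
z^\top\gamma(q,c)=0\qquad\text{for all }z\in N(A,T).\label{orth}
\end{equation}
The Hessian satisfies
\begin{equation}
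x^\top\nabla^2F_c\,x=\begin{cases}
\|W^{-\frac12}W(x)W^{-\frac12}\|_{\rm F}^2,&h=f,\\
2\|W^{-\frac12}W(x)W^{-1}C^{-\frac12}\|_{\rm F}^2,&h=g,
\end{cases}\label{hess}
\end{equation}
which vanishes exactly when $x\in N(A,T)$. By the Karush--Kuhn--Tucker conditions, a feasible $q$ is optimal if and only if there is $\kappa$ such that
\begin{equation}
\gamma(q,c)\leq\kappa c,\quad\text{with equality on }\supp q.\label{kkt}
\end{equation}
Necessarily $\kappa>0$.

The second lemma is a criterion for nonuniqueness. Arguments based on linear dependence on the support are standard in optimal experimental design \cite{HFR}, whose relation to \eqref{prob} is explained in \cite{OED}. Passing to circuits is what reduces the obstructions to a finite list.

\begin{lemma}\label{lem:circuit}
Problem \eqref{probc} has more than one minimizer if and only if $\supp z\subset\supp q$ for some minimizer $q$ and some circuit $z$ of $N(A,T)$. Any such circuit satisfies $c^\top z=0$.
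\end{lemma}

\begin{IEEEproof}
Let $q'\neq q''$ be minimizers and let $q$ be their midpoint. By convexity, $F_c$ is constant on the segment joining them. Hence $q$ is a minimizer, and \eqref{hess} gives $q'-q''\in N(A,T)$. The support of $q'-q''$ lies in $\supp q$ and contains the support of a circuit.

Conversely, let $q$ and $z$ be as stated. Then \eqref{orth} and \eqref{kkt} give $0=z^\top\gamma(q,c)=\kappa c^\top z$, so $c^\top z=0$. For small $\varepsilon>0$, the point $q+\varepsilon z$ is feasible and has the same Gramian as $q$.
\end{IEEEproof}

The third lemma finds units in which a prescribed allocation satisfies \eqref{kkt}.

\begin{lemma}\label{lem:fixed}
Let $q,\delta\in\R^n$ be nonnegative, with $W(q)\succ O$. Then there is $c\in\R^n_{>0}$ such that $c=\gamma(q,c)+\delta$.
\end{lemma}

\begin{IEEEproof}
For $h=f$, the vector $\gamma$ is positive and independent of $c$, so the claim is immediate. For $h=g$, we have $\gamma_i=\sum_jm_{ij}/c_j$, where $m_{ij}:=(W^{-1}W_iW^{-1})_{jj}\geq0$. Moreover,
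\begin{equation*}
m_{ii}=\int_0^T\bigl(e_i^\top W^{-1}\e^{At}e_i\bigr)^2\,\dd t>0,
\end{equation*}
because the integrand is positive at $t=0$. Define
\begin{align*}
b_i(c)&:=\delta_i+\sum_{j\neq i}m_{ij}/c_j,\\
\Psi_i(c)&:=\tfrac12\Bigl(b_i(c)+\sqrt{b_i(c)^2+4m_{ii}}\Bigr),
\end{align*}
and $\ell_i:=\sqrt{m_{ii}}$. The map $\Psi$ is continuous and order reversing on $\R^n_{>0}$, and $\Psi(c)\geq\ell$. It therefore maps the box $\{c\mid\ell\leq c\leq\Psi(\ell)\}$ into itself. Brouwer's theorem gives a fixed point, which satisfies $c_i=b_i(c)+m_{ii}/c_i=\gamma_i+\delta_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(a) If $T\in\mc T_h(A_c)$, then Lemmas \ref{lem:kernel} and \ref{lem:circuit} give a circuit $z$ of $K(A,\Omega_T)$ with $c^\top z=0$. Thus $c\in\mc H(A)$.

(b) Choose $s\in\supp z$ and scale $z$ so that $z_s=1$. By minimality of the support, the matrices $W_i$ with $i\in\supp z\setminus\{s\}$ are linearly independent. Extend them to a basis $\{W_i\}_{i\in B}$ of the span of $W_1,\ldots,W_n$. Then $s\notin B$ and $\supp z\subset B\cup\{s\}$.

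Let $q^0:=\sum_{i\in B}e_i$. A null vector of $W(q^0)$ is annihilated by every $W_i$ with $i\in B$, and hence by $W(\one)$. Thus $W(q^0)\succ O$. Let $\delta$ equal $0$ on $B\cup\{s\}$ and $1$ elsewhere. Lemma~\ref{lem:fixed} gives $c^0>0$ with $c^0=\gamma(q^0,c^0)+\delta$, and \eqref{orth} shows that $z^\top c^0=0$.

Consider the equations
\begin{equation}
\gamma_i(q,c)=c_i\qquad(i\in B)\label{ift}
\end{equation}
for vectors $q$ that vanish outside $B$. They hold at $(q^0,c^0)$. Their Jacobian with respect to $(q_i)_{i\in B}$ is negative definite, by \eqref{hess} and the independence of $\{W_i\}_{i\in B}$. The implicit function theorem gives a solution $q=q(c)$, continuous in $c$ near $c^0$, with $q(c^0)=q^0$. In a sufficiently small neighborhood of $c^0$, we have $q_i>0$ for $i\in B$, $W(q)\succ O$, and $\gamma_i(q,c)<c_i$ for $i\notin B\cup\{s\}$.

Take $c$ in this neighborhood with $z^\top c=0$. By \eqref{orth} and \eqref{ift},
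\begin{equation*}
0=z^\top\bigl(\gamma(q,c)-c\bigr)=\gamma_s(q,c)-c_s.
\end{equation*}
Thus $\gamma(q,c)\leq c$, with equality on $\supp q$. By homogeneity, $\bar q:=q/(c^\top q)$ satisfies \eqref{kkt} and is a minimizer. For small $\varepsilon>0$, the point $\bar q+\varepsilon z$ is feasible and has the same Gramian. Hence $T\in\mc T_h(A_c)$.

(c) The inclusion $\subset$ follows from Lemmas \ref{lem:kernel} and \ref{lem:circuit}, and the reverse inclusion follows from (b). Let $T\in\mc E(A)$. Then $\Omega_T\neq\emptyset$, and $\bigcap_{\omega\in\Omega_T}(2\pi/\omega)\mathbb Z$ is a discrete group containing $T$. Let $\tau>0$ generate it. For every $k\in\N$, we have $\Omega_{k\tau}\supset\Omega_T$, so $T\in\tau\N\subset\mc E(A)$. Since $\tau$ depends only on $\Omega_T$, finitely many values of $\tau$ occur.
\end{IEEEproof}

Taking $c=\one$ gives
\begin{equation}
\mc T_h(A)\subset\mc E(A)\subset\mc R(A),\label{chain}
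\end{equation}
so Theorem~\ref{thm:main} contains Propositions \ref{prop:SK} and \ref{prop:US}. Section~\ref{sec:ex} shows that each inclusion can be strict. Part (b) implies that no hyperplane can be removed from $\mc H(A)$, because finitely many other hyperplanes cannot cover an open piece of it.

An explicit and arbitrarily small change of units removes all exceptional times at once.

\begin{corollary}
For every $A$ and all but finitely many $s>0$, both scores of $A_c$ with $c=(s,s^2,\ldots,s^n)^\top$ are unique for all $T>0$.
\end{corollary}

\begin{IEEEproof}
For each circuit $z$, the polynomial $\sum_iz_is^i$ is nonzero. Apply Theorem~\ref{thm:main}(a).
\end{IEEEproof}

For normal matrices, the exceptional set of VCS is determined in the given units.

\begin{corollary}\label{cor:normal}
If $AA^\top=A^\top A$, then $\mc T_f(A)=\mc E(A)$.
\end{corollary}

\begin{IEEEproof}
We extend the computation of \cite[Theorems 2 and 3]{SK}. The matrices $A$, $A^\top$, and $W(\one)$ commute, so
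\begin{equation*}
\tr\bigl(W(\one)^{-1}W_i\bigr)=\int_0^Te_i^\top\e^{A^\top t}W(\one)^{-1}\e^{At}e_i\,\dd t=1.
\end{equation*}
By \eqref{kkt}, $\one/n$ is a minimizer. It has full support, so Lemma~\ref{lem:circuit} gives nonuniqueness exactly when $N(A,T)\neq\{0\}$.
\end{IEEEproof}

\begin{remark}
If $\dim N(A,T)\geq2$, then $N(A_c,T)=C\,N(A,T)$ contains a nonzero vector with zero sum for every $c$. The objective is then not strictly convex on the feasible set, and Proposition~\ref{prop:S} does not apply in any units. Theorem~\ref{thm:main}(a) still gives uniqueness. The proof of Theorem~\ref{thm:dim} exhibits such matrices for every $n\geq4$.
\end{remark}

\begin{remark}
VCS is invariant under a change of coordinates if the input matrix is transformed with the state \cite[Proposition 1]{OED}. Here \eqref{prob} is instead posed anew for $A_c$, so the inputs are normalized in the new units. By \eqref{probc}, this amounts for VCS to charging the price $c_i$ for the input at node $i$.
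\end{remark}

\subsection{Uniqueness on a prescribed graph}

We now return to the original units and answer question (ii). A set $E\subset\{1,\ldots,n\}^2$ specifies a directed graph, with or without self-loops, and its weight space is
\begin{equation*}
\mc A_E:=\{A\in\R^{n\times n}\mid a_{ij}=0\text{ for }(i,j)\notin E\}.
\end{equation*}
The next theorem shows that uniqueness at all times is generic in the sense used for structural controllability \cite{Lin}.

\begin{theorem}\label{thm:graph}
For every $E$, there is a polynomial $P_E$, not identically zero on $\mc A_E$, with the following property. If $A\in\mc A_E$ and $P_E(A)\neq0$, then both VCS and AECS are unique for all $T>0$.
\end{theorem}

We use the following standard facts \cite[Chapter 2]{BCR}, \cite[Chapter 4]{vdD}.
\begin{itemize}
\item[(S1)] A set described by polynomial equations and inequalities, Boolean operations, and finitely many real quantifiers is semialgebraic.
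\item[(S2)] A semialgebraic set is a finite union of smooth manifolds and has the same dimension as its Zariski closure. Semialgebraic maps do not increase dimension, and injective ones preserve it.
\item[(S3)] For a semialgebraic map $\chi$ and $d\geq0$, the set $Y_d:=\{y\mid\dim\chi^{-1}(y)=d\}$ is semialgebraic, and $\dim\chi^{-1}(Y_d)=d+\dim Y_d$.
\end{itemize}
Call a set of matrices \emph{invariant} if it contains $A_c$ for all $c\in\R^n_{>0}$ whenever it contains $A$.

\begin{lemma}\label{lem:transfer}
Let $\mc Y\subset\mc D\subset\R^{n\times n}$ be semialgebraic, with $\mc D$ invariant. If
\begin{equation}
\dim\{c\in\R^n_{>0}\mid A_c\in\mc Y\}\leq n-1\label{fiber}
\end{equation}
for all $A\in\mc D$, then $\dim\mc Y\leq\dim\mc D-1$. If \eqref{fiber} is an equality for all $A\in\mc D$, then $\dim\mc Y=\dim\mc D-1$.
\end{lemma}

\begin{IEEEproof}
The map $(A,c)\mapsto(A_c,c)$ is a semialgebraic bijection from $\{(A,c)\in\mc D\times\R^n_{>0}\mid A_c\in\mc Y\}$ onto $\mc Y\times\R^n_{>0}$. The former set therefore has dimension $\dim\mc Y+n$. Apply (S3) to its projection to $\mc D$.
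\end{IEEEproof}

Write $\mc B_h:=\{A\in\R^{n\times n}\mid\mc T_h(A)\neq\emptyset\}$.

\begin{lemma}\label{lem:Z}
There is a semialgebraic set $\mc Z\supset\mc B_f\cup\mc B_g$ such that $\dim(\mc Z\cap\mc D)\leq\dim\mc D-1$ for every invariant semialgebraic set $\mc D$.
\end{lemma}

\begin{IEEEproof}
Let $\mc Z$ consist of the matrices $A$ for which some $K(A,\Theta)$ with $\Theta\subset\Omega(A)$ has a circuit $z$ with $\one^\top z=0$. Theorem~\ref{thm:main}(a) with $c=\one$ gives $\mc B_f\cup\mc B_g\subset\mc Z$. By Lemma~\ref{lem:kernel}, the set $\mc Z$ is unchanged if $\Theta$ ranges over all sets of at most $n^2$ positive numbers. Hence $\mc Z$ is semialgebraic by (S1).

The identity
\begin{equation*}
\mc L_{A_c}(C^{1/2}XC^{1/2})=C^{1/2}\mc L_A(X)C^{1/2}
\end{equation*}
yields
\begin{equation}
K(A_c,\Theta)=C\,K(A,\Theta).\label{Kscale}
\end{equation}
Multiplication by $C$ preserves supports. Thus $A_c\in\mc Z$ if and only if $c^\top z=0$ for a circuit $z$ of some $K(A,\Theta)$ with $\Theta\subset\Omega(A)$. For fixed $A$, this confines $c$ to finitely many hyperplanes. Apply Lemma~\ref{lem:transfer} with $\mc Y=\mc Z\cap\mc D$.
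\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:graph}]
The space $\mc A_E$ is invariant. By Lemma~\ref{lem:Z} and (S2), the Zariski closure of $\mc Z\cap\mc A_E$ is a proper subset of $\mc A_E$. Let $P_E$ be a nonzero polynomial on $\mc A_E$ that vanishes on this closure.
\end{IEEEproof}

Theorem~\ref{thm:graph} cannot be obtained by perturbing the resonances away. For example, the graph of an undamped second-order network gives matrices $\left(\begin{smallmatrix}O&A_1\\A_2&O\end{smallmatrix}\right)$. They satisfy $\mc R(A)\neq\emptyset$ whenever $A_1A_2$ has a simple negative eigenvalue, which is an open condition on the weights.

\subsection{Exact size of the set of exceptional systems}

The matrices with a simple pair of nonzero imaginary eigenvalues contain a hypersurface of $\R^{n\times n}$, and all of them have resonant times. Proposition~\ref{prop:US} therefore cannot bound $\dim\mc B_h$ by less than $n^2-1$. The following theorem answers question (iii).

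\begin{theorem}\label{thm:dim}
For every $n\geq2$ and $h\in\{f,g\}$,
\begin{equation*}
\dim\mc B_h=n^2-n.
\end{equation*}
\end{theorem}

For an invertible real matrix $M$, let $\nu(M)$ be the number of distinct sets $\{\mu,\mu^{-1}\}$, where $\mu\neq\pm1$ is an eigenvalue of $M$. We call these sets \emph{classes}. The idea of the upper bound is that $\nu(\e^A)$ bounds the number of free parameters in the spectrum of $A$, and that \eqref{stein} imposes one condition on the eigenvectors for each such parameter. The next lemma supplies these conditions.

\begin{lemma}\label{lem:rank}
Let $M\in\R^{n\times n}$ be invertible with $\nu:=\nu(M)\geq1$, and let $\Gamma(Y):=MYM^\top-Y$. Let $X$ be real symmetric of rank $k\geq1$, with $\Gamma(X)=O$. Then the linear map $Z\mapsto\Gamma(ZX+XZ^\top)$ on $\R^{n\times n}$ has rank at least $k-1+\nu$.
\end{lemma}

\begin{IEEEproof}
Complexification does not change the rank. Since $MXM^\top=X$, the range $V$ of $X$ is invariant under $M$. Choose a basis $v_1,\ldots,v_n$ of $\mathbb C^n$ such that $v_1,\ldots,v_k$ span $V$ and $M$ is upper triangular, with diagonal entries $\mu_1,\ldots,\mu_n$. Consider the linearly independent matrices
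\begin{equation*}
Y_{ij}:=v_iv_j^\top+v_jv_i^\top\qquad(i\leq k,\ i\leq j\leq n).
\end{equation*}
Each has the form $ZX+XZ^\top$: write $v_i=Xw$ and take $Z=v_jw^\top$. Moreover, $\Gamma(Y_{ij})-(\mu_i\mu_j-1)Y_{ij}$ is a combination of members $Y_{ab}$ of this family with $a+b<i+j$. Thus $\Gamma$ is triangular on their span. It suffices to find $k-1+\nu$ pairs $(i,j)$ in the above range with $\mu_i\mu_j\neq1$.

Let $\nu_1$ be the number of classes represented among $\mu_1,\ldots,\mu_k$, and let $\nu_0:=\nu-\nu_1$.

Suppose that $\nu_0\geq1$. Each of the $\nu_1$ represented classes supplies a pair $(i,i)$. Each other class has a representative $\mu_j$ with $j>k$, which supplies the pairs $(1,j),\ldots,(k,j)$. The total is $\nu_1+k\nu_0\geq k-1+\nu$.

Suppose that $\nu_0=0$. The number of pairs is unchanged by permuting $\mu_1,\ldots,\mu_k$, so for the count we may assume that $\mu_1,\ldots,\mu_\nu$ represent the classes. For each $i\leq k$, take the pair $(i,i)$ if $\mu_i\neq\pm1$ and the pair $(1,i)$ otherwise. Add $(1,2),\ldots,(1,\nu)$. These $k+\nu-1$ pairs are distinct and have the required property.
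\end{IEEEproof}

For $m\in\N$, let
\begin{equation*}
\mc D_m:=\bigl\{A\mid K(A,\{2\pi,4\pi,\ldots,2m\pi\})\neq\{0\}\bigr\}.
\end{equation*}
This set is semialgebraic, and it is invariant by \eqref{Kscale}. By Lemma~\ref{lem:kernel}, $\bigcup_m\mc D_m$ is the set of matrices with $N(A,1)\neq\{0\}$.

\begin{lemma}\label{lem:Dm}
For every $m$, we have $\dim\mc D_m\leq n^2-n$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a fixed similarity class.}
Let $\mc O$ be the real similarity class of a matrix $A_0$, and put $M:=\e^{A_0}$ and $\nu:=\nu(M)$. We claim that
\begin{equation}
\dim(\mc O\cap\mc D_m)\leq n^2-n-\nu.\label{orbit}
\end{equation}
Let $\mc G$ be the set of invertible real $P$ with $P^{-1}A_0P\in\mc D_m$. The matrices commuting with $A_0$ form a space of dimension at least $n$. Hence the map $P\mapsto P^{-1}A_0P$ from $\mc G$ onto $\mc O\cap\mc D_m$ has fibers of dimension at least $n$. By (S3), it suffices to show that $\dim\mc G\leq n^2-\nu$. This is clear if $\nu=0$, so assume $\nu\geq1$.

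If $P\in\mc G$, then \eqref{stein} with $T=1$ gives $x\neq0$ such that
\begin{equation}
\Gamma\bigl(P\diag(x)P^\top\bigr)=O,\label{incidence}
\end{equation}
with $\Gamma$ as in Lemma~\ref{lem:rank}. Fix the support of $x$, say of size $k$, and normalize its first nonzero entry to $1$. The pairs $(P,x)$ with $P$ invertible and $x$ of this form make up an open subset of an affine space of dimension $n^2+k-1$.

At a solution of \eqref{incidence}, the derivative of the left side in the direction $(ZP,0)$ is $\Gamma(ZX+XZ^\top)$, where $X=P\diag(x)P^\top$ has rank $k$. By Lemma~\ref{lem:rank}, at least $k-1+\nu$ of the scalar equations in \eqref{incidence} have independent gradients there. The solution set therefore lies locally in a manifold of dimension $n^2-\nu$. Projecting to $P$ and taking the union over the finitely many supports gives $\dim\mc G\leq n^2-\nu$. This proves \eqref{orbit}.

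\emph{Step 2: the spectrum.}
Identify real monic polynomials of degree $n$ with $\R^n$. The number $\nu(\e^A)$ depends only on the characteristic polynomial of $A$. For an integer $r\geq0$, let $\mc P_r$ be the set of polynomials for which this number is at most $r$.

For a polynomial in $\mc P_r$, there are $\zeta_1,\ldots,\zeta_r\in\mathbb C$ such that every root has the form $\pi\ii l$ or $\pm\zeta_a+2\pi\ii l$, with $l\in\mathbb Z$. There are countably many ways to choose such a form for each of the $n$ roots. For each choice, the coefficients lie in the image of a polynomial map $\mathbb C^r\to\mathbb C^n$, and hence in a complex algebraic set of complex dimension at most $r$. The real points of that set have real dimension at most $r$. A countable union preserves this bound on the Hausdorff dimension, so $\dim\mc P_r\leq r$.

\emph{Step 3: conclusion.}
Let $\chi:\mc D_m\to\R^n$ send a matrix to its characteristic polynomial, and define $Y_d$ as in (S3). Only finitely many similarity classes share a characteristic polynomial. If $Y_d\neq\emptyset$, then \eqref{orbit} gives $d\leq n^2-n$ and $Y_d\subset\mc P_{n^2-n-d}$. By Step 2 and (S3),
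\begin{equation*}
\dim\chi^{-1}(Y_d)\leq d+(n^2-n-d)=n^2-n.
\end{equation*}
The finitely many sets $\chi^{-1}(Y_d)$ cover $\mc D_m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dim}]
Since $W_{TA}(p,1)=W_A(p,T)/T$,
\begin{equation}
T\in\mc T_h(A)\iff1\in\mc T_h(TA).\label{time}
\end{equation}

\emph{Upper bound.}
If $T\in\mc T_h(A)$, then \eqref{time} and Lemmas \ref{lem:circuit} and \ref{lem:Z} show that $TA\in\mc Z\cap\mc D_m$ for some $m$. By Lemmas \ref{lem:Z} and \ref{lem:Dm}, this set has dimension at most $n^2-n-1$. The positive multiples of its elements therefore form a set of dimension at most $n^2-n$. The union of these sets over $m\in\N$ contains $\mc B_h$.

\emph{Lower bound.}
Let $\mc O$ be the set of real matrices with the eigenvalues
\begin{equation*}
\lambda_j=\pi\ii(2j-n-1),\qquad j=1,\ldots,n.
\end{equation*}
These numbers are distinct and closed under conjugation. Thus $\mc O$ is a single similarity class, of dimension $n^2-n$, and it is invariant and semialgebraic.

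For $A\in\mc O$, the operator $\mc L_A$ on symmetric matrices is diagonalizable over $\mathbb C$, with the eigenvalues $2\pi\ii(j+k-n-1)$, $j\leq k$. The function $\phi_1$ vanishes at all of them except the $\lceil n/2\rceil$ zero eigenvalues. Hence $\phi_1(\mc L_A)$ has rank $\lceil n/2\rceil$ on symmetric matrices, and
\begin{equation*}
\dim N(A,1)\geq\lfloor n/2\rfloor\geq1.
\end{equation*}

Since $\mc L_A$ is diagonalizable with a fixed spectrum, $\phi_1(\mc L_A)$ is one fixed real polynomial in $\mc L_A$ for all $A\in\mc O$. Thus $W_A(p,1)$ is polynomial in $(A,p)$ on $\mc O\times\R^n$. Minimizing $f_1$ means maximizing a determinant, and $g_1$ is rational. By (S1), the set $\mc Y:=\{A\in\mc O\mid1\in\mc T_h(A)\}$ is semialgebraic.

By Theorem~\ref{thm:main}(a) and (b), equality holds in \eqref{fiber} for every $A\in\mc O$. Lemma~\ref{lem:transfer} gives $\dim\mc Y=n^2-n-1$. The map $(s,A)\mapsto sA$ is injective on $(0,\infty)\times\mc Y$, because the spectral radius of $sA$ determines $s$. Its image has dimension $n^2-n$ and lies in $\mc B_h$ by \eqref{time}.
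\end{IEEEproof}

\subsection{Uniqueness from the signs of the interactions}

We turn to question (iv), where no genericity is assumed. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. System \eqref{system} is \emph{cooperative} if $A$ is Metzler and \emph{competitive} if $-A$ is Metzler. We call $A$ \emph{sign-coherent} if $\Sigma A\Sigma$ or $-\Sigma A\Sigma$ is Metzler for some diagonal matrix $\Sigma$ with diagonal entries $\pm1$. These sign changes are familiar from monotone systems \cite{Smith} and structurally balanced networks \cite{Altafini}.

\begin{theorem}\label{thm:sign}
Let $h\in\{f,g\}$.
\begin{enumerate}[(a)]
\item Suppose that the principal submatrix of $A$ on each strongly connected component is sign-coherent. Then $N(A,T)=\{0\}$, and FTCSP \eqref{prob} has a unique minimizer, for every $T>0$.
\item Fix $\sigma_{ij}\in\{1,-1\}$ for all $i\neq j$, and let
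\begin{equation*}
\mc Q_\sigma:=\{A\mid\sigma_{ij}a_{ij}\geq0\text{ for all }i\neq j\}.
\end{equation*}
Then $\mc T_h(A)=\emptyset$ for all $A\in\mc Q_\sigma$ if and only if there are $\epsilon,s_1,\ldots,s_n\in\{1,-1\}$ such that $\sigma_{ij}=\epsilon s_is_j$ for all $i\neq j$.
\end{enumerate}
\end{theorem}

Part (a) covers all nonnegative adjacency matrices, all directed Laplacian dynamics, and all positive linear systems, without a stability assumption. We first treat a single cooperative component, and then identify two obstructions.

\begin{lemma}\label{lem:metzler}
If $A$ is Metzler and its graph is strongly connected, or if $A$ is $1\times1$, then $N(A,T)=\{0\}$ for all $T>0$.
\end{lemma}

\begin{IEEEproof}
All entries of $M:=\e^{AT}$ are positive. Suppose that $0\neq x\in N(A,T)$, and put $D:=\diag(x)$. By \eqref{stein}, the range of $D$ is a nonzero coordinate subspace invariant under $M$. Since $M$ is positive, this subspace is the whole space. Hence $D$ is invertible, and
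\begin{equation}
M^{-1}=DM^\top D^{-1}.\label{similar}
\end{equation}

Let $\rho>0$ be the spectral radius of $M$. By Perron's theorem \cite[Chapter 8]{HJ}, $\ker(M^\top-\rho I)$ is a real line, spanned by some $u$. By \eqref{similar}, $\ker(M^{-1}-\rho I)$ is the line spanned by $Du$. The matrix $A^\top$ preserves the first line and $A$ preserves the second, because $A$ commutes with $M$. Thus
\begin{equation*}
A^\top u=ru,\qquad ADu=r'Du
\end{equation*}
for real numbers $r$ and $r'$ with $\e^{rT}=\rho=\e^{-r'T}$. It follows that $r'=-r$, and therefore
\begin{equation*}
W_A(x,T)u=\int_0^T\e^{rt}\e^{At}Du\,\dd t=TDu\neq0.
\end{equation*}
This contradicts $x\in N(A,T)$.
\end{IEEEproof}

\begin{lemma}\label{lem:cycle}
Let $J$ be the adjacency matrix of a directed cycle of length $k\in\{2,4\}$, with edge weights $\pm1$ whose product is $-1$. Then $N(J,T)\neq\{0\}$ for $T=\pi$ if $k=2$, and for $T=\sqrt2\pi$ if $k=4$.
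\end{lemma}

\begin{IEEEproof}
We have $J^\top=J^{-1}$ and $J^k=-I$. Let $D$ be diagonal, with entries alternating between $1$ and $-1$ along the cycle. Then $DJ^\top=-J^\top D$, so
\begin{equation*}
\e^{Jt}D\e^{J^\top t}=\e^{(J-J^{-1})t}D.
\end{equation*}
Moreover, $(J-J^{-1})^2=-\omega^2I$, with $\omega=2$ if $k=2$ and $\omega=\sqrt2$ if $k=4$. The right side is thus a matrix combination of $\cos\omega t$ and $\sin\omega t$, and its integral over $[0,2\pi/\omega]$ vanishes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sign}]
(a) The identities
\begin{align*}
W_{\Sigma A\Sigma}(x,T)&=\Sigma W_A(x,T)\Sigma,\\
W_{-A}(x,T)&=\e^{-AT}W_A(x,T)\e^{-A^\top T}
\end{align*}
extend Lemma~\ref{lem:metzler} to sign-coherent matrices with a strongly connected graph. Order the nodes so that $A$ is block lower triangular, with diagonal blocks given by the strongly connected components.

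Suppose that $0\neq x\in N(A,T)$. Let $x'$ be the first nonzero block of $x$, and let $A'$ be the corresponding diagonal block of $A$. Since $\e^{At}$ is block lower triangular, the corresponding diagonal block of $W_A(x,T)$ equals $W_{A'}(x',T)$. This matrix is nonzero by the extension of Lemma~\ref{lem:metzler}, which is a contradiction. Uniqueness now follows from Lemma~\ref{lem:circuit}.

(b) If $\sigma_{ij}=\epsilon s_is_j$, then every principal submatrix of every $A\in\mc Q_\sigma$ is sign-coherent, and (a) applies.

Conversely, suppose that $\mc T_h(A)=\emptyset$ on $\mc Q_\sigma$. If the product of $\sigma$ along a directed cycle of length two or four were $-1$, then the matrix of Lemma~\ref{lem:cycle}, padded with zeros, would give $A\in\mc Q_\sigma$ with $\mc E(A)\neq\emptyset$. By Theorem~\ref{thm:main}(c), some $A_c\in\mc Q_\sigma$ would have $\mc T_h(A_c)\neq\emptyset$. Hence $\sigma$ is symmetric, and its product along every four-cycle is $1$.

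For $n=2$, take $\epsilon=\sigma_{12}$ and $s_1=s_2=1$. For $n\geq3$, put $t_{jk}:=\sigma_{1j}\sigma_{jk}\sigma_{k1}=t_{kj}$ for distinct $j,k\geq2$. For distinct $j,k,l\geq2$,
\begin{equation*}
t_{jk}t_{kl}=\sigma_{1j}\sigma_{jk}\sigma_{kl}\sigma_{l1}=1.
\end{equation*}
Thus all $t_{jk}$ have a common value $\epsilon$. Setting $s_1:=1$ and $s_j:=\epsilon\sigma_{1j}$ for $j\geq2$ gives $\sigma_{ij}=\epsilon s_is_j$ for all $i\neq j$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Networks with two nodes}

For $n=2$, the sum $\lambda_1+\lambda_2$ is real. Hence resonant times exist only if the eigenvalues are $\pm\ii\omega$ with $\omega>0$, that is,
\begin{equation*}
A=\begin{pmatrix}a&b\\d&-a\end{pmatrix},\qquad\omega^2=-a^2-bd>0.
\end{equation*}
In this case $\mc R(A)=(\pi/\omega)\N$ and $\e^{At}=I\cos\omega t+\omega^{-1}A\sin\omega t$. For $T\in\mc R(A)$, integration gives
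\begin{equation*}
W_1=dQ,\quad W_2=-bQ,\quad Q:=\frac{T}{2\omega^2}\begin{pmatrix}-b&a\\a&d\end{pmatrix}.
\end{equation*}
Thus $\mc E(A)=\mc R(A)$, and $\mc H(A)$ is the line $bc_1+dc_2=0$.

If $b+d\neq0$, then Theorem~\ref{thm:main}(a) gives uniqueness for all $T$, so the first inclusion in \eqref{chain} is strict. If $b+d=0$, then $W_1=W_2$ at the resonant times, and every allocation is optimal. Consequently,
\begin{equation*}
\mc B_f=\mc B_g=\left\{\begin{pmatrix}a&b\\-b&-a\end{pmatrix}\,\middle|\,|a|<|b|\right\}.
\end{equation*}
This set has dimension $2=n^2-n$, in agreement with Theorem~\ref{thm:dim}.

\subsection{Directed cycles with four nodes}

The directed four-cycle with unit weights has the eigenvalues $\pm1$ and $\pm\ii$. Proposition~\ref{prop:US} leaves the times in $\mc R(A)=\pi\N$ undecided. Theorem~\ref{thm:sign}(a) gives $\mc E(A)=\emptyset$, so both scores are unique for all $T$, and the second inclusion in \eqref{chain} is strict.

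Now change one weight to $-1$. The matrix remains orthogonal, its eigenvalues become $(\pm1\pm\ii)/\sqrt2$, and $\Omega(A)=\{\sqrt2\}$. Lemmas \ref{lem:kernel} and \ref{lem:cycle} and Corollary~\ref{cor:normal} give
\begin{equation*}
\mc T_f(A)=\mc E(A)=\sqrt2\pi\N.
\end{equation*}
Thus uniqueness can fail even when $A$ has no eigenvalue on the imaginary axis.

\section{Concluding Remarks}\label{sec:con}

\subsection{Summary}

Resonance alone does not destroy the uniqueness of VCS or AECS. Failure also requires a minimal linear relation among the single-node Gramians whose coefficients sum to zero. For this reason, the conclusion ``almost all $T$'' of \cite{SK} improves to ``all $T$'' for every matrix after a generic diagonal rescaling, and for generic weights on every graph. Among all $n\times n$ matrices with $n\geq2$, the exceptions have codimension exactly $n$. There are no exceptions among networks whose strongly connected components are sign-coherent.

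\subsection{Exceptional Units: Open Questions}

When $\one\in\mc H(A)$, Lemma~\ref{lem:circuit} still characterizes $\mc T_h(A)$, but it refers to the support of a minimizer. We obtained an explicit description in the given units for two nodes and, for VCS, for normal matrices. We do not know such a description for general $A$.

\subsection{Extension to Sparse Sign Patterns}

The converse in Theorem~\ref{thm:sign}(b) concerns orthants in which every edge is permitted. If some entries are required to vanish, the short cycles used in its proof may be unavailable. It remains open to classify the signed directed graphs on which uniqueness holds for all weights and all terminal times.

\end{document}
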